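# Probabilistic Robustness for All Gaussian Mixtures: The Sharp Price in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistically robust classifier must label correctly all but a fraction $\rho$ of the perturbations of an input. Robey, Chamon, Pappas and Hassani showed that, for two Gaussian classes in dimension $d$, this requirement raises the risk by only $O(d^{-1/2})$. We determine its cost when each class is an arbitrary mixture of unit-covariance Gaussians and all measurable classifiers are allowed. For fixed radius and tolerance, the cost vanishes uniformly over all such mixtures, and its exact worst-case order is $d^{-1/6}$. The rate $d^{-1/2}$ persists, up to logarithms, for polynomially many components. More generally, we find the worst-case cost, up to logarithms, as a joint function of the dimension, the number of components, the radius and the tolerance $\rho\le 1/4$. The upper bounds come from randomized smoothing. The lower bounds come from nested random codes labeled by a Cauchy random field.

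## 1 Introduction

Protecting a classifier against every small perturbation of its input has a statistical cost, which persists even when the data distribution is known (Bhagoji et al., 2019; Dobriban et al., 2020). Robey et al. (2022) proposed to tolerate errors on a fraction $\rho$ of the perturbations. Their Proposition 4.1 shows that this removes the cost in high dimensions, provided that each class is a single Gaussian.

In that model the label depends on one linear feature, which a random perturbation barely moves. When classes have many modes, the decision boundary can face in many directions at once. This leaves three questions: (i) does the cost still vanish, (ii) at what rate, and (iii) how small can $\rho$ be before the cost returns? We answer them as follows.

- **A guarantee for every mixture.** For fixed radius and tolerance, the cost is $O(d^{-1/6})$. No assumption is made on the number, weights or locations of the components.
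- **A matching lower bound.** There are mixtures for which every measurable classifier pays $\Omega(d^{-1/6})$.
- **Dependence on the number of components.** The worst-case rate moves from $d^{-1/2}$ to $d^{-1/6}$ as the number $k$ of components grows. It changes regime at $\log k\asymp\sqrt d$.
- **Dependence on the tolerance.** The worst-case cost stops vanishing when $\log(1/\rho)$ reaches $\sqrt d$, up to a polylogarithmic factor.

## 2 Probabilistically robust classification

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ have law $\mathfrak D$, and let $\delta$ be uniform on the Euclidean ball of radius $\epsilon$. A classifier is a measurable map $h:\mathbb R^d\to\{\pm1\}$. For $\rho\in[0,1/2)$, its standard and probabilistically robust risks are

$$
\mathrm{SR}(h)=\mathbb P[h(x)\ne y],\qquad
\mathrm{PR}(h;\rho)=\mathbb P_{(x,y)}\big[\,\mathbb P_\delta[h(x+\delta)\ne y]>\rho\,\big].
$$

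The choice $\rho=0$ gives the adversarial risk in its essential-supremum form. Writing $\mathrm{SR}^\star$ for the Bayes risk, we study

$$
\mathrm{gap}(\mathfrak D)=\inf_h \mathrm{PR}(h;\rho)-\mathrm{SR}^\star .
$$

The radius and tolerance enter through the *effective radius*

$$
r=\inf\{v:\mathbb P[\delta_1>v]\le\rho\},
$$

which Robey et al. denote by $v_\rho$. For $\rho\le1/4$, Lemma A.1 gives

$$
r\asymp\epsilon\,\min\Big\{1,\sqrt{\log(1/\rho)/d}\Big\}. \tag{2.1}
$$

### 2.1 Two Gaussian classes

Suppose that $x\mid y\sim\mathcal N(y\mu,I_d)$. Robey et al. (2022, Proposition 4.1) identify the best linear classifier. For fixed $\epsilon<\|\mu\|$ and $\rho>0$, they show that its robust risk exceeds $\mathrm{SR}^\star$ by $O(d^{-1/2})$. This is the result that we extend. The adversarial problem for two Gaussians was solved by Bhagoji et al. (2019) and, with unequal priors, by Dobriban et al. (2020).

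**Limits of the two-Gaussian analysis.** These calculations reduce to a threshold on the real line. They give no bound when the Bayes boundary is nonlinear.

### 2.2 Beyond two Gaussians

Later work on probabilistic robustness has taken other directions. Raman et al. (2023) study proper learnability. Bungert et al. (2023) study the existence of minimizers and small-radius limits in fixed dimension. In the literature on randomized smoothing, Pal and Sulam (2023) bound the clean risk of noise-trained smoothed classifiers. We know of no earlier result that determines how the gap depends on the dimension for general mixtures.

## 3 The trade-off for general mixtures

### 3.1 Sharp rates

Call $\mathfrak D$ a *$k$-component mixture* if

$$
x=z+g,\qquad g\sim\mathcal N(0,I_d)\ \text{independent of }(z,y),
$$

where $z$ takes at most $k$ values. The joint law of $(z,y)$ is otherwise arbitrary. For $k=\infty$ we allow every law of $(z,y)$. This includes all Gaussian mixtures whose component covariances satisfy $\Sigma\succeq I_d$.

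Let $\Gamma=\Gamma(d,k,\epsilon,\rho)$ be the supremum of $\mathrm{gap}(\mathfrak D)$ over $k$-component mixtures. Set

$$
H=\min\{d,\log_2k\},\qquad
\Psi(r,H)=\min\Big\{r\sqrt H,\ \big(r^2\sqrt H\big)^{1/3},\ 1\Big\}.
$$

**Theorem 3.1.** *There are absolute constants $c>0$ and $C>1$ such that the following hold for all $d\ge1$, $2\le k\le\infty$ and $\epsilon>0$.*

*(a) For $\rho\in[0,1/4]$,*

$$
\Gamma\le C\min\Big\{r\sqrt H\,\log(2+1/r),\ \big(r^2\sqrt H\big)^{1/3},\ 1\Big\}.
$$

*(b) For $\rho\in[0,1/2)$ and every integer $L\ge0$,*

$$
\Gamma\ge c\min\Big\{\Psi\big(r,H/C^{L}\big),\ H^{-2^{-L}}\Big\}.
$$

*In particular, $\Gamma\ge c\,\Psi\big(r,H/(\log_2 2H)^{C}\big)$.*

Thus $\Gamma$ equals $\Psi(r,H)$ up to logarithms for all $\rho\le1/4$. In the principal regimes the bounds match up to constants.

**Corollary 3.2.** *Fix $\epsilon>0$ and let $d\to\infty$.*

*(i) For fixed $\rho\in(0,1/2)$ and $k=\infty$,*

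$$
\Gamma=\Theta\big(d^{-1/6}\big).
$$

*(ii) For fixed $\rho\in(0,1/2)$, we have $\Gamma=\Theta(d^{-1/3}H^{1/6})$ when $H\ge\sqrt d$. When $H\le\sqrt d$, we have $\Gamma=\Omega(\sqrt{H/d})$ and $\Gamma=O(\sqrt{H/d}\,\log d)$.*

*(iii) Let $k=\infty$ and $\rho\le 1/4$. For each fixed $a>0$, uniformly over $\log(1/\rho)\le d^{1/2-a}$,*

$$
\Gamma=\Theta\big((\log(1/\rho))^{1/3}\,d^{-1/6}\big).
$$

*Moreover, $\Gamma\to0$ if $\log(1/\rho)=o(\sqrt d)$, and $\Gamma=\Omega(1)$ if $\log(1/\rho)\ge\sqrt d\,(\log d)^C$.*

These statements answer the three questions of Section 1.

First, the vanishing of the trade-off needs no linear structure. A Gaussian noise component in the data is enough.

Second, the rate $d^{-1/2}$ holds up to logarithms whenever $k\le d^{O(1)}$. For unrestricted mixtures it fails by the factor $d^{1/3}$, whatever classifier is used.

Third, the tolerance can be as small as $e^{-o(\sqrt d)}$ at vanishing cost, and the exponent of $d$ cannot be raised.

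### 3.2 Two Gaussians revisited

For two components the answer is exact, and the restriction to linear classifiers can be dropped.

**Proposition 3.3.** *Let $x\mid y\sim\mathcal N(y\mu,I_d)$ with arbitrary class priors, and let $R(m)$ be the Bayes risk of this model when $\|\mu\|=m$. For $\rho\in[0,1/2)$,*

$$
\min_h\mathrm{PR}(h;\rho)=R\big((\|\mu\|-r)_+\big).
$$

*The minimum is over all measurable classifiers, and it is attained by a halfspace or a constant.*

For fixed $\epsilon$, $\|\mu\|$ and priors, this gap vanishes whenever $\log(1/\rho)=o(d)$. General mixtures therefore lose the benefit of high dimension at much larger tolerances than two Gaussians do.

## 4 An optimal rule and the hardest mixtures

### 4.1 Smoothing with a tuned variance

Let $\sigma=\epsilon/\sqrt d$, and let $G$ be an independent standard Gaussian vector. The bound $(r^2\sqrt H)^{1/3}$ is attained by the following rule.

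1. Set $s=(r/\sqrt H)^{2/3}$.
2. Let $h$ be the Bayes classifier for the noisy input $x+\sqrt{s+\sigma^2}\,G$.
3. Output $\operatorname{sign}\big(\mathbb E_G\,h(x+\sqrt s\,G)-\tau\big)$ for a suitable $\tau\in[-1,1]$.

This is randomized smoothing (Cohen et al., 2019), which we analyze through its Lipschitz property as in Salman et al. (2019). The added noise costs $O(s\sqrt H)$ in Bayes risk, and the threshold costs $O(r/\sqrt s)$.

For the other upper bound we count sign changes along random circles. Kane (2011) used this device for polynomial threshold functions. Here Jensen's formula takes the place of the degree bound. Both proofs are in Appendix A.

### 4.2 Mixtures with a rapidly changing posterior

For the lower bound, we make $\mathbb E[y\mid x]$ have magnitude at least $b$ and change sign under a perturbation of size $\theta$ per coordinate, with constant probability. A classifier that ignores these changes pays order $b$. One that follows them pays order $r/\theta$. Corollary 3.2(i) corresponds to $b\asymp d^{-1/6}$ and $\theta\asymp d^{-1/3}$.

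The construction adapts three earlier ideas:

- random codes whose size is set by the information density (Shannon, 1957);
- nested thresholds of growing block length, as in the noise-sensitive monotone functions of Mossel and O'Donnell (2003);
- Cauchy projections, which detect $L^1$ distance (Indyk, 2006).

The cost of following the sign changes is estimated by the Maurey–Pisier rotation argument (Pisier, 1986). The proofs are in Appendix B.

## 5 Conclusion

For fixed radius and tolerance, probabilistic robustness is asymptotically free for every mixture of unit-covariance Gaussians, and its worst-case cost is $\Theta(d^{-1/6})$.

Two logarithmic gaps remain in Theorem 3.1. One lies in the regime $rH\ll1$, and the other where $r=H^{-1/4+o(1)}$. Our results concern binary labels, Euclidean balls and population risks. It would be natural to study many classes, other perturbation sets, and the number of samples needed to reach these rates.

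## A Proofs of the upper bounds

In both appendices, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\operatorname{sign}(0)=1$. The vectors $g,g',G,G'$ are independent standard Gaussians, independent of all latent variables. Put

$$
g_\theta=g\cos\theta+g'\sin\theta .
$$

The process $\theta\mapsto g_\theta$ is stationary, and each pair $(g,g_\theta)$ is exchangeable. The derivative of $g_\theta$ in $\theta$ is a standard Gaussian independent of $g_\theta$.

Rounding $z$ to a finite set changes $\mathfrak D$ by an arbitrarily small amount in total variation. Every risk then changes by at most that amount. In this appendix we may therefore assume that $z$ takes finitely many values $z_j$, with probabilities $w_j>0$. We write $u_j=(z_j-z)/\|z_j-z\|$, with $u_j=0$ when $z_j=z$.

### A.1 Smoothing

**Lemma A.1.** *For $\rho<1/2$, we have $r\ge c(1/2-\rho)\sigma$. For $\rho\le1/4$, relation (2.1) holds, and every $1$-Lipschitz $\phi$ satisfies*

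$$
\mathbb P\big[\phi(\delta)<\mathbb E\phi(\sigma G)-C_0r\big]\le\rho,
$$

*where $C_0$ is an absolute constant.*

*Proof.* Concentration on the ball (Vershynin, 2018, Section 5.2) states that, for $1$-Lipschitz $\phi$ and $v\ge0$,

$$
\mathbb P\big[|\phi(\delta)-\mathbb E\phi(\delta)|\ge v\big]\le2e^{-cv^2/\sigma^2}. \tag{A.1}
$$

Together with $r\le\epsilon$, this gives the upper bound in (2.1).

The density of $\delta_1/\epsilon$ is $c_d(1-v^2)^{(d-1)/2}$, with $c_d\asymp\sqrt d$. It is at most $c_d$, so $r\ge\epsilon(1/2-\rho)/c_d$. On $[0,1/2]$ it is at least $c_de^{-dv^2}$.

If $r\le\epsilon/4$, integrating over $[r/\epsilon,\ r/\epsilon+1/(4\sqrt d)]$ gives $\rho\ge ce^{-2r^2/\sigma^2}$. For $\rho\le1/4$ we have $r\ge c\sigma$, and hence $\log(1/\rho)\le Cr^2/\sigma^2$. If $r>\epsilon/4$, the lower bound in (2.1) is immediate.

Finally, couple $\delta$ and $\sigma G$ so that they point in the same direction. Then

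$$
|\mathbb E\phi(\delta)-\mathbb E\phi(\sigma G)|
\le\mathbb E(\epsilon-\|\delta\|)+\sigma\,\mathbb E\big|\|G\|-\sqrt d\big|\le2\sigma\le Cr .
$$

The last claim now follows from (A.1), (2.1) and the bound $|\phi(\delta)-\mathbb E\phi(\delta)|\le2\epsilon$. ∎

For the rest of this appendix, $\rho\le1/4$. Given a classifier $h$ and $s>0$, define

$$
t=1+s+\sigma^2,\qquad F(x)=\mathbb E_G\, h(x+\sqrt s\,G),\qquad m(x)=\mathbb E_G\, h(x+\sqrt{t-1}\,G).
$$

Since $\nabla F(x)=\mathbb E_G[h(x+\sqrt sG)G]/\sqrt s$, the function $F$ is $s^{-1/2}$-Lipschitz. Also $m(x)=\mathbb E_GF(x+\sigma G)$. Let $h_\tau=\operatorname{sign}(F-\tau)$. Applying Lemma A.1 to $\phi(\cdot)=\sqrt s\,yF(x+\cdot)$ gives

$$
\mathrm{PR}(h_\tau;\rho)\le\mathbb P\big[y(m(x)-\tau)\le C_0r/\sqrt s\big]. \tag{A.2}
$$

By the definition of $m$,

$$
\mathbb E\,\frac{1-y\,m(x)}2=\mathbb P\big[h(z+\sqrt t\,g)\ne y\big]. \tag{A.3}
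$$

Let $B(t)$ be the Bayes risk for predicting $y$ from $z+\sqrt t\,g$. Thus $B(1)=\mathrm{SR}^\star$.

**Lemma A.2.** *For $t\ge1$, we have $B(t)\le B(1)+C(t-1)\sqrt H$.*

*Proof.* We may assume that $t\le2$. Let $U=z+\sqrt2\,g'$. There is an estimator $\hat z(U)$ with $\mathbb E\|z-\hat z\|\le C\sqrt H$.

Indeed, if $H=d$, take $\hat z=U$. Otherwise take the mean $z_j$ nearest to $U$. Then $\|\hat z-z\|^2\le2\sqrt2\langle g',\hat z-z\rangle$, so $\|\hat z-z\|\le2\sqrt2\max_j\langle g',u_j\rangle$. This maximum has expectation at most $\sqrt{2\log k}$.

Set $\lambda_t=\sqrt{1/t-1/2}$. For the observation $(U,\lambda_tz+g)$, the statistic $t\,[U/2+\lambda_t(\lambda_tz+g)]$ is sufficient for $z$ and has conditional law $\mathcal N(z,tI_d)$. So $B(t)$ is the Bayes risk for this observation. It is therefore also the Bayes risk for the equivalent observation

$$
\big(U,\ \lambda_t(z-\hat z(U))+g\big).
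$$

Condition on $(z,y,U)$ and use $\mathrm{TV}(\mathcal N(a,I),\mathcal N(a',I))\le\|a-a'\|$. The joint laws of label and observation at $t$ and at $1$ are then within $|\lambda_t-\lambda_1|\,\mathbb E\|z-\hat z\|$ in total variation. Finally,

$$
|\lambda_t-\lambda_1|\le|\lambda_t^2-\lambda_1^2|/\lambda_1\le\sqrt2\,(t-1).\qquad∎
$$

*Proof of the cube-root bound in Theorem 3.1(a).* Let $\gamma=(r^2\sqrt H)^{1/3}$. We may assume that $\gamma\le1$. Take $s=(r/\sqrt H)^{2/3}$, let $h$ attain $B(t)$, and draw $\tau$ uniformly from $[-1,1]$. By (A.2), (A.3) and Lemma A.2,

$$
\mathbb E_\tau\mathrm{PR}(h_\tau;\rho)\le B(t)+\frac{C_0r}{2\sqrt s}
\le\mathrm{SR}^\star+C\Big(s\sqrt H+\sigma^2\sqrt H+\frac r{\sqrt s}\Big).
$$

The first and third terms in parentheses equal $\gamma$. The second is at most $C\gamma^3\le C\gamma$. Some value of $\tau$ does at least as well as the average. ∎

### A.2 Counting sign changes

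**Lemma A.3.** *For each $a\in(0,1/2]$ there is a classifier $h$ such that $\mathrm{SR}(h)\le\mathrm{SR}^\star+a$ and*

$$
\mathbb P\big[h(z+g)\ne h(z+g_\theta)\big]\le C\theta\sqrt H\log(1/a)\qquad\text{for }0\le\theta\le\pi/2 .
$$

*Proof.* Let $f(x)=\mathbb E[y\mid x]$. For any real $v$, the average of $\log(1/|v-\tau|)$ over $\tau\in[-a,a]$ is at most $\log(e/a)$. We can thus fix $|\tau|\le a$ with

$$
\mathbb E\log\frac1{|f(x)-\tau|}\le\log(e/a). \tag{A.4}
$$

Let $h=\operatorname{sign}(f-\tau)$. It differs from the Bayes classifier only where $|f|\le a$, so its excess risk is at most $a$.

Put $y_j=\mathbb E[y\mid z=z_j]$. For $v\in\mathbb C^d$, define

$$
P_z(v)=\sum_jw_j\,e^{(z_j-z)^\top v-\|z_j-z\|^2/2},\qquad
S_z(v)=\sum_jw_j(y_j-\tau)\,e^{(z_j-z)^\top v-\|z_j-z\|^2/2}.
$$

Then $|S_z(v)|\le2P_z(\operatorname{Re}v)$. For real $v$, we have $S_z(v)=(f(z+v)-\tau)P_z(v)$.

The function $\varphi(\lambda)=\mathbb E\log P_z(\lambda g)$ is convex. We claim that

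$$
\varphi(2)-\varphi(1)\le CH. \tag{A.5}
$$

Keeping only the term with $z_j=z$ gives $\varphi(1)\ge\sum_jw_j\log w_j\ge-\log k$. Maximizing each exponent over the length $\|z_j-z\|$ gives $\varphi(2)\le2\,\mathbb E\max_j\langle u_j,g\rangle^2\le C\log k$.

For the bound in terms of $d$, let $p_\lambda$ be the density of $z+\lambda g$. Then

$$
\varphi(\lambda)=\int p_\lambda\log p_1+\frac{\lambda^2d}2+\frac d2\log2\pi .
$$

Gibbs' inequality and the increase of entropy under convolution give $\int p_2\log p_1\le\int p_2\log p_2\le\int p_1\log p_1$. Hence $\varphi(2)-\varphi(1)\le3d/2$, and (A.5) follows.

Now consider the $2\pi$-periodic entire function $\Xi(\zeta)=S_z(g\cos\zeta+g'\sin\zeta)$. By (A.4), almost surely $\Xi(0)\ne0$. Let $N$ be its number of zeros in $[0,2\pi)$, and set

$$
J(\beta)=\frac1{2\pi}\int_0^{2\pi}\log|\Xi(\theta+i\beta)|\,d\theta .
$$

Apply Jensen's formula on an annulus in the variable $e^{i\zeta}$. It shows that $J$ is convex and that its slope jumps by $N$ at $0$. Thus, for $\beta>0$,

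$$
\beta N\le J(\beta)+J(-\beta)-2J(0).
$$

At $\zeta=\theta\pm i\beta$, the argument of $S_z$ has real part $g_\theta\cosh\beta$. Therefore

$$
\mathbb EJ(\pm\beta)\le\log2+\varphi(\cosh\beta),\qquad
\mathbb EJ(0)\ge\varphi(1)-\log(e/a).
$$

Take $\beta=H^{-1/2}\le1$. Then $\cosh\beta-1\le1/H$, so convexity and (A.5) give $\varphi(\cosh\beta)-\varphi(1)\le C$. Hence $\mathbb EN\le C\sqrt H\log(1/a)$.

If $h(z+g)\ne h(z+g_\theta)$, then $\Xi$ has a zero in $[0,\theta]$. By stationarity, the expected number of such zeros is $\theta\,\mathbb EN/(2\pi)$. ∎

*Proof of the remaining bound in Theorem 3.1(a).* We may assume that $r\le1/2$. Take $s=4C_0^2r^2$, so that $t-1\le Cr^2$. Apply Lemma A.3 with $a=r$ to the mixture $z/\sqrt t+g$. Rescaling gives a classifier $h$ for $z+\sqrt t\,g$ with risk at most $B(t)+r$ and the same bound on sign changes.

Let $\theta=\arccos(1/t)\le Cr$. The pair $(x+\sqrt{t-1}\,G,\ x+\sqrt{t-1}\,G')$ has the law of $(z+\sqrt t\,g,\ z+\sqrt t\,g_\theta)$. Consequently,

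$$
\mathbb E[1-m(x)^2]=2\,\mathbb P\big[h(z+\sqrt t\,g)\ne h(z+\sqrt t\,g_\theta)\big]\le Cr\sqrt H\log(1/r).
$$

For $v\in[-1,1]$, we have $\mathbf 1[v\le1/2]\le(1-v)/2+(1-v^2)$. Use this with $v=y\,m(x)$ in (A.2), taking $\tau=0$. Together with (A.3), it gives

$$
\mathrm{PR}(h_0;\rho)\le B(t)+r+Cr\sqrt H\log(1/r).
$$

By Lemma A.2, $B(t)\le \mathrm{SR}^\star+Cr^2\sqrt H$, which completes the proof. ∎

## B Proofs of the lower bounds

### B.1 Robust regions are separated

For a classifier $h$ and $\rho<1/2$, define

$$
A_\pm=\{x:\mathbb P_\delta[h(x+\delta)\ne\pm1]\le\rho\},\qquad A_0=\mathbb R^d\setminus(A_+\cup A_-).
$$

These sets partition $\mathbb R^d$, and $1-\mathrm{PR}(h;\rho)=\mathbb P[x\in A_y]$. Let $p$ be the density of $x$, and let $f=\mathbb E[y\mid x]$ have positive and negative parts $f_\pm$. Since $1-\mathrm{SR}^\star=\int p(1+|f|)/2$,

$$
\mathrm{PR}(h;\rho)-\mathrm{SR}^\star
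=\int_{A_0}p\,\frac{1+|f|}2+\int_{A_+}pf_-+\int_{A_-}pf_+ . \tag{B.1}
$$

**Lemma B.1.** *If $x\in A_+$ and $x'\in A_-$, then $\|x-x'\|\ge2r$.*

*Proof.* The event $\{h=1\}$ shows that the laws of $x+\delta$ and $x'+\delta$ are at total variation distance at least $1-2\rho$. The two balls overlap in two congruent caps, so this distance equals $1-2\,\mathbb P[\delta_1>\|x-x'\|/2]$. The definition of $r$ gives the claim. ∎

*Proof of Proposition 3.3.* We use the translation argument from the adversarial case (Bhagoji et al., 2019). Write $\mu=\|\mu\|u$ with $\|u\|=1$. Take $0\le r'<r$ with $r'\le\|\mu\|$.

By Lemma B.1, the sets $A_+-r'u$ and $A_-+r'u$ are disjoint. Label them $+1$ and $-1$ respectively. In the model with means $\pm(\|\mu\|-r')u$, this rule has accuracy at least $1-\mathrm{PR}(h;\rho)$. Hence $\mathrm{PR}(h;\rho)\ge R(\|\mu\|-r')$, and continuity of $R$ gives the lower bound.

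Conversely, the halfspace $\operatorname{sign}(\langle x,u\rangle-a)$ incurs robust loss exactly when $y(\langle x,u\rangle-a)<r$. Its robust risk is therefore its standard risk under the means $\pm(\|\mu\|-r)u$. If $r<\|\mu\|$, optimize over $a$. Otherwise use the better constant classifier. ∎

Taking equal priors and $\|\mu\|=1$ gives, for every $k\ge2$,

$$
\Gamma\ge c\min\{r,1\}. \tag{B.2}
$$

### B.2 Cells and their products

A *cell* of dimension $n$ is a random pair $(w,z)\in\{\pm1\}\times\{\pm1\}^n$ in which $w$ is uniform and $\mathbb P[w=1\mid z]\in[1/4,3/4]$. Its posterior and its *sensitivity* are

$$
\eta(x)=\mathbb P[w=1\mid z+g=x],\qquad q(\theta)=\mathbb E\big(\eta(z+g)-\eta(z+g_\theta)\big)^2 .
$$

Note that $\eta\in[1/4,3/4]$. By stationarity and the triangle inequality in $L^2$,

$$
q(\theta/j)\ge q(\theta)/j^2\qquad\text{for integers }j\ge1. \tag{B.3}
$$

The *base cell* has $n=1$, with $z$ uniform and $w=z$ with probability $3/4$. Its posterior $1/2+\tanh(x)/4$ is nonconstant. The Hermite expansion therefore gives, for $0\le\theta\le1$,

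$$
q(\theta)\ge2(1-\cos\theta)\,\mathbb E\operatorname{Var}\big(\eta(z+g)\mid z\big)\ge c\theta^2. \tag{B.4}
$$

Concatenate $M$ independent copies of a cell to obtain $W\in\{\pm1\}^M$ and $Z\in\{\pm1\}^{nM}$. Let $X=Z+g$ and $X'=Z+g_\theta$. Write $Q$ for their common law and for its density. Let $\mathbb E_\omega$ denote the uniform average over $\omega\in\{\pm1\}^M$, and define

$$
\ell_x(\omega)=2^M\,\mathbb P[W=\omega\mid X=x].
$$

Then $\mathbb E_\omega\ell_x(\omega)=1$, and the density of $X$ given $W=\omega$ is $\ell_x(\omega)Q(x)$. Finally, set

$$
T=\log\ell_X(W),\qquad T'=\log\ell_{X'}(W),\qquad I=\mathbb ET\ge0 .
$$

**Lemma B.2.** *Suppose that $Mq(\theta)\ge K>0$. Then:*

1. $\operatorname{Var}T\le M$ *and* $\mathbb P[T'<-4]\le e^{-4}$;
2. $\mathbb P[T-T'\ge8]\ge1/2-C/\sqrt K$;
3. $\mathbb E\,\mathbb E_\omega\min\{\ell_X(\omega),\ell_{X'}(\omega)\}\le e^{-K/2}$.

*Proof.* The variable $T$ is a sum of $M$ independent terms in $[\log\frac12,\log\frac32]$. Also $\mathbb Ee^{-T'}=1$. These facts and Markov's inequality give part 1.

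Let $\eta_i,\eta_i'$ be the posteriors of the $i$th cell at $X$ and $X'$. The difference $T-T'$ is a sum of $M$ i.i.d. terms $\xi_i$, which are symmetric by exchangeability. Since the posteriors lie in $[1/4,3/4]$,

$$
|\eta_i-\eta_i'|\le|\xi_i|\le\log3 .
$$

The total variance is therefore at least $K$. The Berry–Esseen theorem, whose error here is at most $C/\sqrt K$, gives part 2.

For part 3, bound the minimum by the geometric mean, which factors over cells:

$$
\mathbb E_\omega\sqrt{\ell_X\ell_{X'}}
=\prod_i\Big(\sqrt{\eta_i\eta_i'}+\sqrt{(1-\eta_i)(1-\eta_i')}\Big)
\le\prod_i\Big(1-\tfrac12(\eta_i-\eta_i')^2\Big).
$$

The right side has expectation $(1-q(\theta)/2)^M\le e^{-K/2}$. ∎

### B.3 Amplifying sensitivity

**Lemma B.3.** *Suppose that a cell of dimension $n$ has $q(\theta)\ge q_0>0$. Then there is a cell of dimension at most $Cn/q_0$ whose sensitivity at $\theta$ is at least $c\sqrt{q_0}$.*

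*Proof.* Take $M=\lceil K/q_0\rceil$ copies, where $K$ is a large absolute constant. By Lemma B.2 and Chebyshev's inequality, the event

$$
\mathcal E=\big\{T-T'\ge8,\ \ T'\ge-4,\ \ |T-I|\le10\sqrt M\big\}
$$

has probability at least $1/4$.

Choose $j$ uniformly among the nonnegative integers satisfying $|j\log2-I|\le10\sqrt M+4$. There are between $1$ and $C\sqrt M$ such integers. Let $N=2^j$, and draw a codebook $\omega_1,\dots,\omega_N$ independently and uniformly from $\{\pm1\}^M$.

Given the codebook, define a new cell as follows.

- Toss a fair sign.
- If it is $-1$, draw $W$ uniformly from $\{\pm1\}^M$. If it is $+1$, set $W=\omega_i$ for a uniform index $i$.
- Draw $Z$ from its conditional law given $W$. This is the new latent vector.
- Flip the sign independently with probability $1/4$. The result is the new bit.

This is a cell of dimension $nM$. Its posterior is

$$
\eta_{\rm new}(x)=\frac14+\frac12\cdot\frac{D(x)}{1+D(x)},\qquad D(x)=\frac1N\sum_{i=1}^N\ell_x(\omega_i).
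$$

We bound its sensitivity on average over $j$ and the codebook. Condition on the tossed sign being $+1$ and, by symmetry, on $i=1$. Then $(W,X,X')$ has the product law of Section B.2. It is independent of $j$ and of the other codewords.

On $\mathcal E$ we have $T\ge4$. So the interval $[T-4,T-2]$ contains $j\log2$ for at least one admissible $j$. Such a value is chosen with probability at least $c/\sqrt M$. When this happens,

$$
D(X)\ge e^T/N\ge e^2>7,\qquad \ell_{X'}(\omega_1)/N=e^{T'}/N\le1 .
$$

Given $(W,X,X',j)$, the remaining part of $D(X')$ has mean at most $1$. It is thus at most $2$ with probability at least $1/2$. In that case $D(X')\le3$, and

$$
\eta_{\rm new}(X)-\eta_{\rm new}(X')\ge\tfrac12\big(\tfrac78-\tfrac34\big)=\tfrac1{16}.
$$

The average sensitivity is therefore at least $c/\sqrt M\ge c\sqrt{q_0}$. Fix a value of $j$ and a codebook that achieve this. ∎

### B.4 Labels from a Cauchy field

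**Lemma B.4.** *There is an absolute constant $K_1$ with the following property. If a cell of dimension $n$, an angle $\theta>0$ and an integer $M$ satisfy $Mq(\theta)\ge K_1$ and $nM\le H$, then*

$$
\Gamma\ge c\min\big\{M^{-1/2},\ r/\theta\big\}.
$$

*Proof.* Use the product of Section B.2, with $Z$ padded by zeros so that it lies in $\mathbb R^d$. The function $\ell_x$ ignores the added coordinates. The vector $Z$ takes at most $2^{nM}\le k$ values.

**Step 1: a field that changes sign.** Let $A$ be a large absolute constant. Put $\Lambda=A\sqrt M$ and $t_\pm=e^{-I\pm2\Lambda}$.

Let $(t_i)$ be a Poisson process on $\{t\in\mathbb R:t_-\le|t|\le t_+\}$ with intensity $dt/(\pi t^2)$. Give its points independent uniform marks $\omega_i\in\{\pm1\}^M$. The marked process is independent of $(X,X')$. Define the almost surely finite sum

$$
S(x)=\sum_it_i\,\ell_x(\omega_i).
$$

Recall that $\int_{\mathbb R}(1-\cos tu)\,dt/(\pi t^2)=|u|$. Let $\kappa(u)$ be the part of this integral coming from $|t|\notin[t_-,t_+]$. Then

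$$
0\le\kappa(u)\le\min\{|u|,\ t_-u^2+2/t_+\},\qquad \kappa(u+v)\le2\kappa(u)+2\kappa(v).
$$

Fix real $\alpha,\beta$, and put $V=\alpha\ell_X(\omega)+\beta\ell_{X'}(\omega)$. The exponential formula for Poisson processes gives

$$
\mathbb E\big[e^{i(\alpha S(X)+\beta S(X'))}\mid X,X'\big]=\exp\big(-\mathbb E_\omega[\,|V|-\kappa(V)]\big). \tag{B.5}
$$

We compare $\mathbb E_\omega[\,|V|-\kappa(V)]$ with $|\alpha|+|\beta|$. First,

$$
0\le|\alpha|+|\beta|-\mathbb E_\omega|V|\le2(|\alpha|+|\beta|)\,\mathbb E_\omega\min\{\ell_X,\ell_{X'}\},
$$

and the last factor has mean at most $e^{-K_1/2}$ by Lemma B.2.

Second, whenever $|\log\ell-I|\le\Lambda$, we have $\kappa(\alpha\ell)\le(\alpha^2+2)e^{-\Lambda}\ell$. For all other $\ell>0$, use $\kappa(\alpha\ell)\le|\alpha|\ell$. Hence

$$
\mathbb E\,\mathbb E_\omega\kappa(\alpha\ell_X)\le(\alpha^2+2)e^{-\Lambda}+|\alpha|\,\mathbb P[|T-I|>\Lambda]\le(\alpha^2+2)e^{-A}+|\alpha|A^{-2}.
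$$

The same estimate holds for $\beta$ and $X'$. Since $u\mapsto e^{-u}$ is $1$-Lipschitz on $[0,\infty)$, equation (B.5) yields

$$
\Big|\mathbb Ee^{i(\alpha S(X)+\beta S(X'))}-e^{-|\alpha|-|\beta|}\Big|\le C(1+\alpha^2+\beta^2)\big(A^{-2}+e^{-K_1/2}\big).
$$

This bound does not depend on the cell, on $M$ or on $\theta$. By Lévy's continuity theorem, along any sequence of instances with $A,K_1\to\infty$, the pair $(S(X),S(X'))$ converges in law to two independent standard Cauchy variables. The limit gives probability $1/16$ to $(1,\infty)\times(-\infty,-1)$. We may thus fix absolute constants $A$ and $K_1$ for which, in every instance,

$$
\mathbb P[S(X)>1,\ S(X')<-1]\ge1/20 .
$$

Also $\mathbb E\sum_i|t_i|=8\Lambda/\pi\le3\Lambda$. By Markov's inequality, some realization of the marked process satisfies both

$$
\sum_i|t_i|\le120\Lambda\qquad\text{and}\qquad \mathbb P_{X,X'}[S(X)>1,\ S(X')<-1]\ge1/40. \tag{B.6}
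$$

Fix this realization.

**Step 2: the mixture.** Let $b=1/(240\Lambda)$. For each $i$, with probability $b|t_i|$, set $y=\operatorname{sign}t_i$ and draw $z$ from the law of $Z$ given $W=\omega_i$. The remaining probability is at least $1/2$. On that event, draw $z$ from the marginal law of $Z$, and let $y$ be an independent fair sign.

Setting $x=z+g$ gives a $k$-component mixture with

$$
p\ge Q/2,\qquad pf=b\,S\,Q .
$$

Let $h$ be any classifier, and write $\Delta=\mathrm{PR}(h;\rho)-\mathrm{SR}^\star$. By (B.1),

$$
\Delta\ge\tfrac14Q(A_0)+b\,Q(A_+\cap\{S<-1\})+b\,Q(A_-\cap\{S>1\}). \tag{B.7}
$$

**Step 3: the cost of following the field.** We claim that

$$
\mathbb P[X\in A_+,\ X'\in A_-]\le\frac{\theta}{2r}\,Q(A_0). \tag{B.8}
$$

We may assume that $A_-\ne\emptyset$. Let $\phi(x)=\min\{1,\operatorname{dist}(x,A_-)/(2r)\}$. By Lemma B.1, $\phi$ equals $1$ on $A_+$ and $0$ on $A_-$. These are its extreme values, so $\|\nabla\phi\|\le\mathbf 1_{A_0}/(2r)$ almost everywhere.

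Integrate along the path $\vartheta\mapsto Z+g_\vartheta$ for $0\le\vartheta\le\theta$. At each time the position has density $Q$, and the velocity is an independent standard Gaussian. Therefore

$$
\mathbb E|\phi(X)-\phi(X')|\le\theta\,\mathbb E\|\nabla\phi(X)\|,
$$

which proves (B.8).

On the event in (B.6), at least one of the following occurs:

- $X$ or $X'$ lies in $A_0$;
- $X\in A_-\cap\{S>1\}$ or $X'\in A_+\cap\{S<-1\}$;
- $X\in A_+$ and $X'\in A_-$.

By (B.7) and (B.8),

$$
\frac1{40}\le8\Delta+\frac\Delta b+\frac{2\theta}r\,\Delta .
$$

Since $b\le1$ and $b\asymp M^{-1/2}$, the lemma follows. ∎

### B.5 Choosing the parameters

*Proof of Theorem 3.1(b).* Let $\theta\in(0,1]$ and $\alpha=2^{1-L}$. Start from the base cell and apply Lemma B.3 a total of $L$ times. This gives a cell with

$$
q(\theta)\ge c_1\theta^\alpha,\qquad n\le C_1^L\,\theta^{2\alpha-4},
$$

where $c_1$ and $C_1$ are absolute constants.

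To check this, note that the case $L=0$ is (B.4). Each application halves $\alpha$ and multiplies the dimension by at most $C/(c_1\theta^\alpha)$. It preserves the constant $c_1$, provided that $c_1$ is small enough that $c\sqrt{c_1}\ge c_1$.

For an integer $j\ge1$, put $b=\theta^{\alpha/2}/j\le1$. By (B.3), $q(\theta/j)\ge c_1b^2$. Let $M=\lceil K_1/(c_1b^2)\rceil$. Then, for an absolute constant $C_2>1$,

$$
nM\le C_2^{L+1}j^2\theta^{\alpha-4}.
$$

Set $H'=H/C_2^{L+1}$. If $H'<1$, then (B.2) already gives $\Gamma\ge c\,\Psi(r,H')$.

Suppose that $H'\ge1$. For $1\le j\le\sqrt{H'}$, choose $\theta=(j^2/H')^{1/(4-\alpha)}\le1$. Then $nM\le H$ and $(j/\theta)^4=H'/b^2$. Lemma B.4, applied at the angle $\theta/j$, gives

$$
\Gamma\ge c\min\big\{b,\ \gamma^{3/2}b^{-1/2}\big\},\qquad\gamma=\big(r^2\sqrt{H'}\big)^{1/3}. \tag{B.9}
$$

With this choice of $\theta$,

$$
b=(H')^{-\beta}j^{2\beta-1},\qquad \beta=\frac{\alpha}{8-2\alpha}=\frac1{2^{L+2}-2}\le\min\{1/2,\ 2^{-L}\}.
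$$

As $j$ runs over the real interval $[1,\sqrt{H'}]$, the value of $b$ covers $[(H')^{-1/2},(H')^{-\beta}]$. Rounding $j$ down to an integer changes $b$ by a factor of at most $2$. So (B.9) holds, with a smaller constant, for every $b$ in this interval.

Choose the point $b$ of the interval nearest to $\gamma$. There are three cases.

- If $\gamma$ lies below the interval, the minimum in (B.9) equals $r\sqrt{H'}$.
- If $\gamma$ lies in the interval, the minimum equals $\gamma$.
- If $\gamma$ lies above the interval, the minimum equals $(H')^{-\beta}\ge H^{-2^{-L}}$.

In all cases, $\Gamma\ge c\min\{\Psi(r,H'),H^{-2^{-L}}\}$. Since $\Psi(r,H')\ge C_2^{-1/2}\,\Psi(r,H/C_2^L)$, the first claim follows.

For the second claim, take $L=\lceil\log_2\log_22H\rceil$. Then $H^{-2^{-L}}\ge1/2$ and $C_2^L\le C_2(\log_22H)^{\log_2C_2}$. ∎

*Proof of Corollary 3.2.* For fixed $\epsilon$ and $\rho\in(0,1/2)$, Lemma A.1 gives $r\asymp d^{-1/2}$. The upper bounds in (i) and (ii) follow from Theorem 3.1(a). When $\rho>1/4$, use also that $\mathrm{PR}$ is nonincreasing in $\rho$. The lower bounds follow from Theorem 3.1(b) with $L=3$, because $H^{-1/8}\ge H^{-1/6}\ge d^{-1/3}H^{1/6}$.

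For (iii), substitute (2.1) into Theorem 3.1 with $H=d$. When $\log(1/\rho)\le d^{1/2-a}$, we have $(r^2\sqrt d)^{1/3}=O(d^{-a/3})$. Any fixed $L$ with $2^{-L}\le a/3$ then gives the matching lower bound. The last two assertions follow from part (a) and from the final inequality of part (b), respectively. ∎
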